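# Keeping the Last Action: Minimax-Optimal Distillation for Global Optimality in Cooperative MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

The Transformation And Distillation (TAD) framework of Ye et al. turns a single-agent algorithm into a cooperative multi-agent algorithm with decentralized execution. Its main theorem states that exact optimality survives this reduction. We extend the theorem to every level of accuracy, at the optimal sample cost.

Let $H=1/(1-\gamma)$ be the effective horizon. We first show that a new distillation stage is needed: any rule that ignores the dynamics, including both rules of TAD, can lose $\Omega(H)$ on an $e^{-\Omega(H)}$-optimal policy. We then let each agent keep the *last* action it played in each state during $N$ rollouts of the learned policy. The result is deterministic, stationary and decentralized, and its expected loss is at most $|\mathcal S|H/(eN)$, whatever the numbers of agents and actions. This is minimax optimal, asymptotically including the constant $1/e$. With one rollout from each state, the expected loss is exactly zero.

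## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) trains a team whose members must eventually act without communicating. The usual approach optimizes decentralized policies directly. Ye et al. [18] showed that gradient descent can then be trapped by local optima, and proposed TAD as a remedy. TAD rewrites a multi-agent MDP as a single-agent MDP in which the agents choose in turn. It solves that MDP with any single-agent algorithm and distills the solution into decentralized policies.

Their main theorem [18, Theorem 5.2] says that the distilled policies are optimal if the single-agent solution is optimal. However, a policy optimization method stopped in finite time usually returns a stochastic policy that is only approximately optimal. The theorem gives no bound in that case.

We first show that this limitation comes from the distillation stage itself (Theorem 4.1). A stochastic policy draws a new action whenever it returns to a state, while a deterministic policy repeats its choice. The cost of that repetition depends on the dynamics, so it cannot be read off the policy.

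We then replace the second stage by *last-visit distillation*, in which each agent overwrites a table with its own actions while the learned policy runs. With this change, TAD transfers any accuracy guarantee to decentralized execution, and the original theorem is the case of zero error (Theorem 5.2). Finally, we prove a matching lower bound, which holds even for procedures that know the rewards and explore adaptively (Theorem 5.4). All proofs are in the appendices.

## 2 Related Work

**Sequential policies and their distillation.** Zhao et al. [19] prove convergence rates for a multi-agent PPO whose agents condition on their predecessors' actions, so the guarantee concerns a coordinated policy. Wang et al. [17] show that a dependent joint policy has an independent counterpart of equal value. Lee et al. [10] bound the error of a factorized policy by its distillation loss, which need not vanish for a correlated teacher. This obstruction is also discussed in [11, 12]. Matsunaga et al. [13] avoid distillation and prove convergence of a tabular policy iteration on a belief MDP. We know of no earlier finite-sample bound, tending to zero with the sample size, for decentralizing an arbitrary learned policy without rewards.

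**Derandomization and imitation.** If no state can be visited twice, drawing one action per state preserves the expected return [9]. With revisits, the occupancy measure of a stationary policy is still a mixture of those of deterministic stationary policies. Feinberg and Rothblum [7] compute such a mixture for a known model. Acting greedily on the exact Q-function also loses nothing, but that function must be estimated, and Theorem 5.4 covers every such approach.

The closest statistical result is due to Rajaraman et al. [14]. In tasks of horizon $L$, they imitate a stochastic expert with expected loss $O(|\mathcal S|L^2\log N/N)$, using a stochastic, time-dependent learner, and they prove a lower bound of $\Omega(|\mathcal S|L^2/N)$. The bounds of Foster et al. [8] cover stationary stochastic experts, but they return a stochastic policy and grow with the number of actions, which is $|\mathcal A|^n$ here. Our output is deterministic and stationary although states recur. Our bound also has no logarithm, including in the setting of [14] (Appendix B.2).

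**Borrowed tools.** The law of the last exits of a Markov chain is classical [2, 3, 5], and Lemma B.2 is the argument of Anantharam and Tsoucas with actions attached to the edges. The use of Cramer's rule and multilinearity in Lemma B.1 appears in Attia and Oliu-Barton [4]. From [14] we take the comparison with a policy completed on unseen states, and the use of rare initial states in lower bounds. Theorem 4.1 uses a random walk in a random environment [15]. The Jensen step in Lemma B.3 is the variational bound behind expectation-maximization [6].

## 3 Preliminaries

### 3.1 RL Models

A multi-agent MDP (MMDP) $\mathcal M$ has $n$ agents, a finite state space $\mathcal S$, a finite individual action space $\mathcal A$, transitions $P(\cdot|s,a)$ and rewards $r(s,a)\in[0,1]$ for $a\in\mathcal A^n$. It has a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. We write $H=1/(1-\gamma)$.

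All policies are stationary. A joint policy $\pi$ has value function $V^\pi$, with values in $[0,H]$, and return $J(\pi)=\sum_s\rho(s)V^\pi(s)$. It is *$\varepsilon$-optimal* if $J^*-J(\pi)\le\varepsilon$. With $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$, telescoping gives

$$J^*-J(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[\Delta(s_t,a_t)].\tag{1}$$

A policy $\eta$ is *decentralized* if $\eta(a|s)=\prod_i\eta_i(a_i|s)$. Every deterministic policy $\mu:\mathcal S\to\mathcal A^n$ is decentralized.

An *episode* is a rollout that stops with probability $1-\gamma$ after each action. Writing $\dagger$ for termination, its kernel is

$$K(y|s,a)=\gamma P(y|s,a),\qquad K(\dagger|s,a)=1-\gamma .$$

An episode has expected length $H$, and its expected undiscounted reward from $s$ is $V^\pi(s)$.

### 3.2 Transformation and Distillation

The transformation $\Gamma(\mathcal M)$ of [18] is an MDP with states $(s,a_1,\dots,a_j)$ for $0\le j<n$, discount factor $\gamma^{1/n}$ and initial distribution $\rho$. Each step appends one agent's action. The $n$-th action triggers the reward and the transition of $\mathcal M$.

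A policy $\pi'$ on $\Gamma(\mathcal M)$ defines the joint policy $\pi(a|s)=\prod_i\pi'(a_i|s,a_{<i})$, which we call the *teacher*. Every joint policy arises in this way. The reward of time $t$ is paid at step $nt+n-1$, so, as in [18],

$$J(\pi)=C\,J_{\Gamma(\mathcal M)}(\pi'),\qquad C=\gamma^{(1-n)/n}\le 1/\gamma.\tag{2}$$

An $\varepsilon$-optimal $\pi'$ therefore gives a $C\varepsilon$-optimal teacher.

Ye et al. use two distillation rules. In the *greedy rule*, which their theorem concerns, the agents in turn take their most probable action given the earlier ones. The *KL rule* minimizes $\mathrm{KL}(\pi(\cdot|s)\,\|\,\prod_i\eta_i(\cdot|s))$, which yields the product of the teacher's marginals.

## 4 Suboptimality of Policy-Only Distillation

A distillation rule is *policy-only* if it maps $(\pi,r,\rho,\gamma)$ to a decentralized policy $\eta$, possibly at random, without information about $P$. The greedy rule and the KL rule are policy-only. So is drawing one joint action from the teacher at each state.

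**Theorem 4.1.** *Let $H\ge50$ and $k=\lfloor H/50\rfloor$. There are a teacher $\pi$ and a family of MMDPs with two agents, two actions and $k+1$ states, differing only in $P$, such that:*

1. *$J(\pi)\ge H-H^2(5/6)^k$ on every member;*
2. *every policy-only rule has $\mathbb E J(\eta)\le 2H/3$ on some member.*

Since $J^*\le H$, the teacher is $e^{-\Omega(H)}$-optimal. The proof is in Appendix A.

A smaller example shows the mechanism. Two agents start at a door. If both play *go*, they move to a state that pays 1 forever. If both play *wait*, they stay at the door. If they disagree, they move to a state that pays 0 forever. The door itself pays 0, so $J^*=\gamma H$. The teacher plays (*go*, *go*) with probability $1/3$ and (*wait*, *wait*) otherwise.

**Table 1.** Expected return in the door example, as a fraction of $J^*$.

| Policy | Fraction | Limit as $\gamma\to1$ |
|---|---|---|
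| Teacher | $1/(3-2\gamma)$ | $1$ |
| Greedy rule | $0$ | $0$ |
| KL rule | $1/(9-4\gamma)$ | $1/5$ |
| Keep the first action at the door | $1/3$ | $1/3$ |
| Keep the last action at the door | $1/(3-2\gamma)$ | $1$ |

Waiting costs the teacher little because it can try again. A deterministic policy that waits once waits forever. The last action at the door is usually the one that left it, and this bias compensates exactly for the lost retries. The next section proves that the compensation is exact in every MMDP.

## 5 TAD with Last-Visit Distillation

### 5.1 The Algorithm and Its Guarantee

**The Transformation Stage.** As in [18], we run a single-agent algorithm on $\Gamma(\mathcal M)$ and obtain a teacher $\pi$.

**The Distillation Stage.** We freeze the teacher and run Algorithm 1 on fresh episodes. Each agent records only its own actions, and no reward is observed.

> **Algorithm 1: Last-visit distillation**
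>
> **Input:** a teacher $\pi$ and start states $x_1,\dots,x_N$.
>
> 1. Initialize $\mu=(\mu_1,\dots,\mu_n)$ by the greedy rule.
> 2. For $j=1,\dots,N$, run an independent episode of $\pi$ from $x_j$. Whenever the team plays $a$ in a state $s$, each agent $i$ sets $\mu_i(s)\leftarrow a_i$.
> 3. Return $\mu$.

In the *online* version, the start states are independent draws from $\rho$. In the *reset* version, they list each state once, in any fixed order. The reset version uses $|\mathcal S|H$ transitions in expectation.

**Theorem 5.1.** *Let $\pi$ be any teacher on any MMDP. Let $q_s$ be the probability that an episode of $\pi$ started from $\rho$ visits $s$.*

1. *The online version with $N\ge1$ satisfies*
$$\big|\mathbb E J(\mu)-J(\pi)\big|\le H\sum_{s}q_s(1-q_s)^N\le\frac{|\mathcal S|H}{eN}.$$
2. *The reset version satisfies $\mathbb E V^\mu(s)=V^\pi(s)$ for every $s$.*

The law of $\mu$ does not depend on $r$, so the same output satisfies these statements for every reward function.

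The proof rests on the fact that the last exits from the states form a random forest. Once the table has reached equilibrium, this gives it the law

$$\Pr(\mu)=\frac{\det(I-\gamma P_\mu)}{\det(I-\gamma P_\pi)}\prod_s\pi(\mu(s)|s).$$

The factor $\det(I-\gamma P_\mu)$ cancels the denominator in Cramer's formula for $V^\mu$, which leads to part 2.

Part 1 needs more, because the set of unseen states is correlated with the table. We show that this correlation is favorable. Conditioned on the data missing $s$, the distilled policy reaches $s$ through seen states with expected probability at most $q_s$.

Our main theorem follows.

**Theorem 5.2.** *Let $\varepsilon\ge0$. Suppose a single-agent algorithm returns a policy on $\Gamma(\mathcal M)$ whose expected suboptimality is at most $\varepsilon$. Then TAD with last-visit distillation returns a deterministic decentralized policy $\mu$ with the following properties.*

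1. *In the online version with $N\ge1$,*
$$J^*-\mathbb E J(\mu)\le C\varepsilon+\frac{|\mathcal S|H}{eN}.$$
2. *In the reset version, $J^*-\mathbb EJ(\mu)\le C\varepsilon$.*
3. *If $\varepsilon=0$, then $\mu$ is almost surely optimal, for every $N\ge0$.*

Part 3 with $N=0$ is the theorem of Ye et al. The factor $C$ is only the change of units in (2).

As an example, consider natural policy gradient with exact advantages, uniform initialization and step size $\alpha$. On an MDP with discount factor $\gamma'$ and rewards in $[0,1]$, its $T$-th iterate has suboptimality at most $\log|\mathcal A|/(\alpha T)+1/((1-\gamma')^2T)$ [1]. Take $\alpha\ge\log|\mathcal A|$ and use $1-\gamma^{1/n}\ge 1/(nH)$. The *decentralized* policy then satisfies

$$J^*-\mathbb EJ(\mu)\le\frac{2n^2H^2}{\gamma T}+\frac{|\mathcal S|H}{eN}.$$

If rewards are observed, repetition gives a guarantee with high probability.

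**Corollary 5.3.** *Let the teacher be $\beta$-optimal with $\beta>0$, and let $\delta\in(0,1)$. Run the online version $R=\lceil\log_2(2/\delta)\rceil$ times with $N=\lceil|\mathcal S|H/(e\beta)\rceil$. With $\lceil H^2\ln(4R/\delta)/(2\beta^2)\rceil$ evaluation episodes per output, one can select a $6\beta$-optimal output with probability at least $1-\delta$.*

### 5.2 Optimality of the Distillation Stage

A *distillation procedure* knows $\pi,r,\rho,\gamma$. It interacts with the task in any centralized and adaptive way, and returns a decentralized policy $\eta$, which may be stochastic.

**Theorem 5.4.** *Let $n\ge2$, $2\le m\le|\mathcal A|$ and $|\mathcal S|=d+2\ge3$.*

1. *For every procedure that uses $N\ge d$ episodes started from $\rho$, there are an MMDP and a teacher with*
$$J(\pi)-\mathbb EJ(\eta)\ge\frac{\gamma dH}{N+1}\left[\frac1e\Big(1-\frac3{2m}\Big)-\frac{m-1}H\right].$$
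2. *Suppose a procedure may sample $P(\cdot|s,a)$ at pairs of its choice, and uses at most $Q$ samples in expectation. Then there are an MMDP and a teacher with*
$$J(\pi)-\mathbb EJ(\eta)\ge\frac{H-7}{12}-\frac Qd .$$

For $m=2$ and $H\ge22$, the bracket in part 1 is at least $1/22$. The online version therefore has the optimal rate already for two agents with two actions.

Now take $m=\min\{|\mathcal A|,\lceil\sqrt H\rceil\}$. As $|\mathcal S|,|\mathcal A|,H\to\infty$ with $N\ge|\mathcal S|$, Theorems 5.1 and 5.4 show that the minimax loss of distillation is

$$(1-o(1))\,\frac{|\mathcal S|}{e(1-\gamma)N}.$$

By part 2, lossless distillation needs at least $(|\mathcal S|-2)(H-7)/12$ samples in expectation. For $H\ge8$, the reset version is thus optimal up to a constant factor.

## 6 Conclusion

The original TAD theorem transfers exact optimality, but no policy-only rule can transfer even exponentially accurate solutions in the worst case. Keeping the last action played in each state transfers every level of accuracy. Its sample cost is minimax optimal and does not depend on the size of the team. Appendix C describes the scope of these results.

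## A Omitted Proofs in Section 4

Independent agents cannot mix between coordinated actions without often miscoordinating. The following lemma quantifies this.

**Lemma A.1.** *Let two agents draw actions independently from $\eta_1$ and $\eta_2$. Put $c_j=\eta_1(j)\eta_2(j)$ for $j=1,\dots,m$, and $b=1-\sum_{j\le m}c_j$. If $g$ maximizes $c_j$, then $\sum_{j\ne g}c_j\le b/2$.*

*Proof.* By the AM–GM inequality,
$$b\ge\sum_{j\ne g}\big(\eta_1(j)\eta_2(g)+\eta_1(g)\eta_2(j)\big)\ge2\sum_{j\ne g}\sqrt{c_jc_g}\ge2\sum_{j\ne g}c_j.\qquad\square$$

**Proof of Theorem 4.1.**

*The tasks.* The states are $0,\dots,k$, the start state is $0$, and $\mathcal A=\{1,2\}$. State $k$ is absorbing and pays 0, and all other states pay 1. If $\tau$ is the hitting time of $k$, then $J=H(1-\mathbb E\gamma^\tau)$.

The family is indexed by $\sigma\in\{1,2\}^k$. In a state $i<k$:

- If the agents disagree, the next state is $k$.
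- If both play $\sigma_i$ (the *slow* action), the next state is $i+1$ with probability $1/10$, and $i$ otherwise.
- If both play the other (*fast*) action, the next state is $i+1$ with probability $2/5$, and $\max\{i-1,0\}$ otherwise.

Under the teacher, agent 1 plays uniformly and agent 2 copies it.

*The teacher.* For every $\sigma$, the teacher moves right with probability $1/4$ and left with probability $3/10$. Let $\phi(i)=(6/5)^i$. Since $\frac14\cdot\frac15=\frac3{10}\cdot\frac16$, the expected increment of $\phi$ is zero at every state except $0$, where it is $1/20$. Hence $\Pr(s_t=k)\le(5/6)^k(1+t/20)$, and

$$H-J(\pi)=\sum_t\gamma^t\Pr(s_t=k)\le(5/6)^k\sum_t(1+t)\gamma^t=H^2(5/6)^k.$$

*A deterministic comparison policy.* Draw $\sigma$ uniformly. The input of the rule does not depend on $\sigma$, so its output $\eta$ is independent of $\sigma$. Fix $\eta$. Let $g$ be the deterministic policy that plays, in each state, the agreeing pair most probable under $\eta$.

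The actions of $g$ are slow or fast independently across states, each with probability $1/2$. Given $\sigma$, let $t_i$ be the expected time for $g$ to get from $i$ to $i+1$, and put $t_{-1}=0$. A slow action gives $t_i=10$. A fast action gives $t_i=1+\frac35(t_{i-1}+t_i)$, that is, $t_i=\frac52+\frac32t_{i-1}$.

Since $t_{i-1}$ is independent of $\sigma_i$,
$$\mathbb Et_i=\tfrac{25}4+\tfrac34\,\mathbb Et_{i-1},$$
so $\mathbb Et_i\le25$ by induction. Jensen's and Bernoulli's inequalities give
$$\mathbb E\gamma^{\tau_g}\ge\gamma^{25k}\ge1-25k/H\ge\tfrac12 .$$

*The distilled policy.* Sample a trajectory of $g$. Let $\eta$ follow it, drawing its own actions independently, until it first draws an action different from that of $g$. By Lemma A.1, such a deviation is a disagreement with conditional probability at least $2/3$.

If no deviation occurs before $\tau_g$, then $\tau_\eta=\tau_g$. If the first deviation occurs before $\tau_g$ and is a disagreement, then $\tau_\eta\le\tau_g$. So, given the trajectory of $g$, we have $\tau_\eta\le\tau_g$ with probability at least $2/3$.

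It follows that $\mathbb E\gamma^{\tau_\eta}\ge1/3$. Thus $\mathbb EJ(\eta)\le2H/3$ on average over $\sigma$, and hence for some $\sigma$. $\square$

## B Omitted Proofs in Section 5

### B.1 Some Lemmas on Last Exits

We will apply the first two lemmas to two different models, so we state them in general.

A *terminating model* has a finite state set $X$, a finite action set, and a kernel $K(y|x,a)$ on $y\in X\cup\{\dagger\}$ with $K(\dagger|x,a)>0$ for all $x,a$. For a policy $\pi$ and any real function $c(x,a)$, define on $X$

$$K_\pi(x,y)=\sum_a\pi(a|x)K(y|x,a),\qquad c_\pi(x)=\sum_a\pi(a|x)c(x,a),\qquad V_c^\pi=(I-K_\pi)^{-1}c_\pi .$$

The inverse equals $\sum_tK_\pi^t$ and has nonnegative entries.

Fix $\pi$. A *move* at $x$ is a pair $(a,y)$, with *successor* $y$ and weight $w_x(a,y)=\pi(a|x)K(y|x,a)$. A *forest* $F$ assigns a move to every $x\in X$ so that following successors always leads to $\dagger$. Its actions form a deterministic policy $\mu_F$.

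The *forest law* $\nu$ gives each forest a probability proportional to the product of its weights. To *overwrite* $F$ by an episode is to replace the move at each visited state by the last move the episode made there.

We use the directed matrix-tree theorem [16] in the following form. If $G$ is a substochastic matrix on $X$ and $G(x,\dagger)=1-\sum_{y\in X}G(x,y)$, then
$$\det(I-G)=\sum_f\prod_{x\in X}G(x,f(x)),$$
where the sum is over all maps $f:X\to X\cup\{\dagger\}$ without cycles.

**Lemma B.1.** *If $F\sim\nu$, then $\mathbb E V_c^{\mu_F}=V_c^\pi$ for every $c$.*

*Proof.* Put $\omega(\mu)=\prod_x\pi(\mu(x)|x)$. By the matrix-tree theorem, the forests with actions $\mu$ have total weight $\omega(\mu)\det(I-K_\mu)$.

Row $x$ of $I-K_\mu$ depends only on $\mu(x)$, and the determinant is linear in each row. Hence $\sum_\mu\omega(\mu)\det(I-K_\mu)=\det(I-K_\pi)$, and
$$\Pr(\mu_F=\mu)=\omega(\mu)\,\frac{\det(I-K_\mu)}{\det(I-K_\pi)}.$$

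Fix $z\in X$. Let $B_\mu$ be $I-K_\mu$ with column $z$ replaced by $c_\mu$, and define $B_\pi$ likewise. Cramer's rule gives $V_c^\mu(z)=\det B_\mu/\det(I-K_\mu)$. Row $x$ of $B_\mu$ also depends only on $\mu(x)$, so
$$\mathbb EV_c^{\mu_F}(z)=\frac{\sum_\mu\omega(\mu)\det B_\mu}{\det(I-K_\pi)}=\frac{\det B_\pi}{\det(I-K_\pi)}=V_c^\pi(z).\qquad\square$$

**Lemma B.2.** *Let $x_0\in X$ and $F\sim\nu$. Overwriting $F$ by an independent episode of $\pi$ from $x_0$ gives a forest with law $\nu$.*

*Proof.* Give $\dagger$ a single move, with successor $x_0$ and weight 1. A *rooted tree* $(z,D)$ consists of a root $z\in X\cup\{\dagger\}$ and a move at every other vertex, such that following successors always leads to $z$. Let $W(D)$ be the product of its weights.

Define a Markov chain on rooted trees as follows. From $(z,D)$, draw a move $f$ at $z$ with probability $w_z(f)$, and let $y$ be its successor. Add $f$, then delete the move at $y$, and make $y$ the root.

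We claim that $W$ is an invariant measure. Fix a rooted tree $(y,D')$. A transition $(z,D,f)$ into it deletes some move $f'$ at $y$, and then $D+f=D'+f'$.

Conversely, take any move $f'$ at $y$. The graph $D'+f'$ has exactly one cycle, which passes through $y$. The only transition into $(y,D')$ that deletes $f'$ is obtained by letting $z$ be the predecessor of $y$ on this cycle and $f$ the move at $z$. (For a loop, $z=y$.)

Transitions into $(y,D')$ are thus in bijection with moves at $y$, and
$$\sum_{(z,D,f)}W(D)\,w_z(f)=\sum_{f'}W(D')\,w_y(f')=W(D').$$

For a finite Markov chain, the restriction of an invariant measure to a set is invariant for the chain observed at its successive visits to that set. Apply this to the trees rooted at $\dagger$. These are the forests, and on them $W$ is proportional to $\nu$. Between two visits to $\dagger$, the root performs one episode from $x_0$, and the forest is overwritten by that episode. $\square$

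The last lemma handles conditioning. Return to the MMDP, with the episode kernel $K$ of Section 3.1. Fix a state $s$ and let $X=\mathcal S\setminus\{s\}$.

Let $u(x)$ be the probability that an episode of $\pi$ from $x$ never visits $s$, and put $u(\dagger)=1$. For $x\in X$, define
$$u(x,a)=\sum_{y\in X\cup\{\dagger\}}K(y|x,a)\,u(y).$$
Then $u(x,a)>0$ and $u(x)=\sum_a\pi(a|x)u(x,a)$. Therefore

$$\tilde\pi(a|x)=\pi(a|x)\frac{u(x,a)}{u(x)},\qquad\tilde K(y|x,a)=K(y|x,a)\frac{u(y)}{u(x,a)}\tag{3}$$

define a policy and a terminating model on $X$ (a Doob transform). Let $\tilde\nu$ be their forest law.

For a deterministic policy $\mu$ on $X$, let $v_\mu(x)$ be the probability that an episode of $\mu$ from $x$ never visits $s$. This probability is taken under the *original* kernel $K$.

**Lemma B.3.** *If $F\sim\tilde\nu$, then $\mathbb E\,v_{\mu_F}(x)\ge u(x)$ for every $x\in X$.*

*Proof.* Fix $\mu$, and note that $v_\mu>0$ on $X$. Put
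$$\ell_\mu(x)=\ln\frac{v_\mu(x)}{u(x)},\qquad\ell_\mu(\dagger)=0,\qquad c(x,a)=\ln\frac{u(x,a)}{u(x)}.$$
With $a=\mu(x)$ and $v_\mu(\dagger)=1$, conditioning on the first step gives
$$v_\mu(x)=\sum_{y\in X\cup\{\dagger\}}K(y|x,a)\,v_\mu(y)=u(x,a)\sum_{y\in X\cup\{\dagger\}}\tilde K(y|x,a)\,e^{\ell_\mu(y)}.$$

Divide by $u(x)$, take logarithms and apply Jensen's inequality. This gives $\ell_\mu\ge c_\mu+\tilde K_\mu\ell_\mu$ on $X$. Since $(I-\tilde K_\mu)^{-1}$ is nonnegative, $\ell_\mu\ge\tilde V_c^\mu$, where the tilde denotes values in the model (3).

Now apply Lemma B.1 to that model:
$$\mathbb E\,\ell_{\mu_F}\ge\mathbb E\,\tilde V_c^{\mu_F}=(I-\tilde K_{\tilde\pi})^{-1}c_{\tilde\pi}.$$
By (3), $c_{\tilde\pi}(x)=\mathrm{KL}(\tilde\pi(\cdot|x)\,\|\,\pi(\cdot|x))\ge0$. Hence $\mathbb E\,\ell_{\mu_F}(x)\ge0$, and
$$\mathbb E\,v_{\mu_F}(x)=u(x)\,\mathbb E\,e^{\ell_{\mu_F}(x)}\ge u(x)\big(1+\mathbb E\,\ell_{\mu_F}(x)\big)\ge u(x).\qquad\square$$

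### B.2 Omitted Proof of Theorem 5.1

For the analysis, draw a forest on $\mathcal S$ from $\nu$, independently of the data. Overwrite it by the episodes of Algorithm 1 in order, and let $\bar\mu$ be the resulting policy. Conditioned on the start states, Lemma B.2 shows that the final forest has law $\nu$. Lemma B.1 with $c=r$ then gives

$$\mathbb EV^{\bar\mu}=V^\pi.\tag{4}$$

Let $U$ be the set of states that no episode visits. The policies $\mu$ and $\bar\mu$ agree outside $U$. In the reset version $U$ is empty, which proves part 2.

We prove part 1 in three steps.

*Step 1: reduction to unseen states.* Given the data and $s\in U$, let $p_s$ be the probability that a fresh episode of $\mu$ from $\rho$ enters $U$, and does so first at $s$. Put $p_s=0$ for $s\notin U$.

Episodes of $\mu$ and $\bar\mu$ can be coupled to agree until they enter $U$. From then on, both expected remaining rewards lie in $[0,H]$. By (4),

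$$|\mathbb EJ(\mu)-J(\pi)|\le\mathbb E|J(\mu)-J(\bar\mu)|\le H\sum_s\mathbb E\,p_s.\tag{5}$$

*Step 2: conditioning on one unseen state.* We have $\Pr(s\in U)=(1-q_s)^N$. If $q_s=1$, then $\mathbb Ep_s=0$. So assume $q_s<1$, and use the notation of (3). Note that $\sum_{x\in X}\rho(x)u(x)=1-q_s$.

The transformed moves have weights
$$\tilde\pi(a|x)\tilde K(y|x,a)=\pi(a|x)K(y|x,a)\,\frac{u(y)}{u(x)},$$
and the ratios telescope along an episode. Hence, conditioned on $s\in U$, the data are $N$ independent episodes of $\tilde\pi$ under $\tilde K$, with start distribution $\rho(x)u(x)/(1-q_s)$.

Under this conditioning, draw an independent forest on $X$ from $\tilde\nu$ and overwrite it by the data. By Lemma B.2, the result has law $\tilde\nu$. Its policy $\tilde\mu$ agrees with $\mu$ outside $U$.

*Step 3: the hitting probability.* An episode that first enters $U$ at $s$ has until then acted only at states where $\mu=\tilde\mu$. So $p_s$ is at most the probability that an episode of $\tilde\mu$ under $K$ visits $s$:
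$$p_s\le1-\sum_{x\in X}\rho(x)\,v_{\tilde\mu}(x).$$
By Lemma B.3,
$$\mathbb E[p_s\mid s\in U]\le1-\sum_{x\in X}\rho(x)u(x)=q_s.$$

Thus $\mathbb Ep_s\le q_s(1-q_s)^N\le q_se^{-Nq_s}\le1/(eN)$. Substituting in (5) completes the proof. $\square$

**Remark (finite horizons).** The proof uses only that termination has positive probability and that values lie in $[0,H]$. For a task of horizon $L$, use the states $\mathcal S\times\{1,\dots,L\}$ and add a termination probability $\lambda>0$ at each step. Values lie in $[0,L]$, so the bound becomes $|\mathcal S|L^2/(eN)$. Both $\mathbb EJ(\mu)$ and $J(\pi)$ are polynomials in $\lambda$, so the bound also holds at $\lambda=0$. The proof works for any fixed initial table, so demonstrations alone suffice. This is the bound of [14] for stochastic experts without its factor $\log N$.

### B.3 Omitted Proofs of Theorem 5.2 and Corollary 5.3

**Proof of Theorem 5.2.** By (2), $J^*-\mathbb EJ(\pi)\le C\varepsilon$. Conditioning on the teacher and applying Theorem 5.1 gives parts 1 and 2.

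If $\varepsilon=0$, the teacher is almost surely optimal. By (1), $\Delta$ then vanishes on every state-action pair that the teacher reaches with positive probability. Both the initial entries of $\mu$ and the overwritten ones satisfy $\pi(\mu(s)|s)>0$. So every pair reached by $\mu$ is also reached by $\pi$, and (1) gives $J(\mu)=J^*$. $\square$

**Proof of Corollary 5.3.** By Theorem 5.1, each output has expected suboptimality at most $2\beta$. Suboptimality is nonnegative, so each output is $4\beta$-optimal with probability at least $1/2$. All $R$ outputs fail with probability at most $\delta/2$.

The reward at the final step of an episode from $\rho$, multiplied by $H$, lies in $[0,H]$ and is an unbiased estimate of the return. By Hoeffding's inequality, all $R$ empirical means are accurate to within $\beta$ with probability at least $1-\delta/2$. When both events hold, the output with the largest empirical mean is $6\beta$-optimal. $\square$

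### B.4 Omitted Proof of Theorem 5.4

*The tasks.* The states are $1,\dots,d$ and two absorbing states $\top,\bot$. The reward is 1 at $\top$ and 0 elsewhere. Fix $p\in(0,1]$, and draw $\sigma\in\{1,\dots,m\}^d$ uniformly. Only agents 1 and 2 affect the dynamics. In state $i$:

- If both play $\sigma_i$, the next state is $\top$ with probability $p$, and $i$ otherwise.
- If both play the same other action in $\{1,\dots,m\}$, the next state is $i$.
- In all other cases, the next state is $\bot$.

Under the teacher, agent 1 is uniform on $\{1,\dots,m\}$ and the others copy it. Neither the teacher nor $r$ depends on $\sigma$, and $\rho$ will not either. It suffices to bound the loss averaged over $\sigma$.

For any policy, let $c_j$ be the probability that agents 1 and 2 both play $j$ in state $i$, and let $b=1-\sum_{j\le m}c_j$. The Bellman equation gives

$$V(i)=\frac{\gamma p\,c_{\sigma_i}H}{1-\gamma+\gamma b+\gamma p\,c_{\sigma_i}}.\tag{6}$$

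*Part 1.* Take $p=1$ and $\rho(i)=1/(N+1)$ for $i\le d$. Put the remaining mass on $\top$, where all policies have the same value. By (6),
$$V^\pi(i)=\frac{\gamma H}{1+(m-1)/H}\ge\gamma H\Big(1-\frac{m-1}H\Big).$$

For a decentralized $\eta$, the denominator in (6) is at least $b+c_{\sigma_i}$. So $V^\eta(i)\le\gamma H\,c_{\sigma_i}/(b+c_{\sigma_i})$, with the convention $0/0=0$. By Lemma A.1,
$$\sum_{j\le m}\frac{c_j}{b+c_j}\le1+\frac12 .$$

With probability $\kappa=(1-\frac1{N+1})^N\ge1/e$, no episode starts at $i$. In that case $i$ is never visited, so $\sigma_i$ remains uniform and independent of $\eta$. The conditional expectation of $V^\eta(i)$ is then at most $3\gamma H/(2m)$. In all cases $V^\eta(i)\le\gamma H$. Hence
$$V^\pi(i)-\mathbb EV^\eta(i)\ge\gamma H\left[\kappa\Big(1-\frac3{2m}\Big)-\frac{m-1}H\right].$$
Multiplying by $\rho(i)$ and summing over $i$ proves part 1.

*Part 2.* Use the construction with $m=2$ and $p=1-\gamma=1/H$, and let $\rho$ be uniform on $\{1,\dots,d\}$. By (6),
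$$V^\pi(i)=\frac{\gamma H}{2+\gamma}\ge\frac{H-1}3 .$$

For any policy, (6) is at most $H/2$. If the policy is decentralized and $\sigma_i$ is not the maximizer $g$ of Lemma A.1, then $c_{\sigma_i}\le b/2$, and (6) is at most $pH/2=1/2$. So a decentralized policy that is independent of $\sigma_i$ has expected value at most $(H+1)/4$ at $i$.

Let $Q_i$ be the number of samples the procedure takes at $i$. Couple its run with a run on a modified task in which every transition from $i$ to $\top$ is replaced by a transition to $i$. If the modified run does not stop, assign it a fixed output. The output of the modified run is independent of $\sigma_i$.

The two runs agree unless some sample at $i$ returns $\top$. Each such sample does so with conditional probability at most $p$, so the runs differ with probability at most $p\,\mathbb EQ_i$. Since values lie in $[0,H]$ and $Hp=1$,
$$\mathbb EV^\eta(i)\le\frac{H+1}4+\mathbb EQ_i .$$
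Averaging over $i$ gives
$$J(\pi)-\mathbb EJ(\eta)\ge\frac{H-1}3-\frac{H+1}4-\frac Qd=\frac{H-7}{12}-\frac Qd.\qquad\square$$

## C Limitations and Discussions

**Observability and scale.** Like the theorem of [18], our results concern finite, fully observed tasks. They give no guarantee for Dec-POMDPs, and we report no experiments. Only the sample cost of distillation is independent of $n$. The first stage can still cost exponentially much in $n$.

**The policy class.** The lower bounds concern stationary product policies, the class that TAD produces on MMDPs. Agents that share fresh random bits at every step of execution could instead simulate the teacher directly.

**Expectation.** Theorem 5.1 controls the expected return, and an individual table may be better or worse than the teacher. Corollary 5.3 controls a single output, at the price of observing rewards.

**A frozen teacher.** The proofs need the teacher to remain fixed during distillation. They do not cover tables recorded while the teacher is still learning.
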